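# Normalization Takes Temporal-Difference Learning Beyond the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference (TD) learning is not a gradient method, and with a nonlinear model it can diverge even on-policy. Its global guarantees for neural networks on general Markov chains have been tied to kernel function classes. This work proves that unmodified TD(0) competes with the full variation (Barron) class once the last hidden layer is wide, is weight-normalized, and also receives the input. All parameters share one step size, and there is no projection, target network or regularizer. With independent transitions, the layers underneath may be any bounded encoder and may move arbitrarily far. Along a single trajectory, the mixing time enters only the burn-in. With a replay buffer, the shallow network attains the minimax exponent of the class. As a corollary, TD evaluates a random walk with a $k$-parity reward from $\widetilde O(d^3)$ transitions, whereas every kernel method needs $\Omega(d^k)$.

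## 1 Introduction

TD learning (Sutton, 1988) estimates a value function by moving each prediction toward a target computed from the model itself. Tsitsiklis & Van Roy (1997) proved that on-policy TD converges with linear models, and gave a nonlinear model on which it diverges. Where neural networks fall between these two cases is a basic question in reinforcement learning theory.

Most positive answers linearize the network around its initialization, either with a projection (Cai et al., 2019; Xu & Gu, 2020; Ke et al., 2024) or without one (Cayci et al., 2023). In the terminology of Bach (2017), they compete with a kernel class $\mathcal F_2$. The statistical advantages of networks, such as adaptivity to low-dimensional structure, belong to the larger variation class $\mathcal F_1$. Reinforcement learning guarantees for $\mathcal F_1$ assume an oracle for nonconvex regression (Long et al., 2022; Liu et al., 2022).

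Several works go past linearization. Brandfonbrener & Bruna (2020) prove a boundedness property for homogeneous networks, and prove convergence when the Jacobian stays well-conditioned relative to the irreversibility of the chain. Agazzi & Lu (2022) show that fixed points of mean-field TD are optimal under a support condition, but do not show that they are reached. Zhang et al. (2020) ask whether TD can learn representations. Their mean-field bound needs a diverging output scale, and it measures the target by a $\chi^2$-divergence from initialization, which controls a kernel norm. Gallici et al. (2025) obtain stability from LayerNorm together with an $\ell_2$ penalty. Li et al. (2026) quantify how the feature movement caused by TD improves on training only the head.

The following problem appears to have remained open: *does plain TD, on some neural architecture and on general chains, provably learn the value functions in $\mathcal F_1$, with sample sizes that no kernel can match?* This work answers yes for normalized networks. The contributions are as follows.

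1. Section 3 gives a potential inequality for TD on any network ending in a gain followed by a readout. It holds however the features move, and it bounds the iterates without a projection.

2. Section 4 deduces an oracle inequality over $\mathcal F_1$ for independent transitions, for a single trajectory, and for a replay buffer.

3. Section 4 also gives three consequences: universal consistency, the minimax exponent, and a separation from all kernel methods.

### 1.1 Main result teaser

**The architecture.** States lie in the unit ball of $\mathbb R^d$. With $\sigma$ denoting the ReLU, the network is

$$
V(x;w)=\sum_{j=1}^m a_jb_j\,\sigma\Big(\Big\langle \frac{v_j}{\|v_j\|},z(x;\theta)\Big\rangle\Big),
\qquad z(x;\theta)=\frac{(x,h(x;\theta))}{\sqrt2}\in\mathbb R^D. \tag{1}
$$

The proofs keep every $b_j$ positive, so the last hidden layer is ordinary weight normalization with gains $b_j$ (Salimans & Kingma, 2016). The *encoder* $h$ is any model with $\|h\|\le1$, for instance a transformer with normalized output. It may be absent, in which case $D=d$.

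**The guarantee.** Let $V^\star$ be the value function, $\gamma$ the discount, $\mu$ the stationary distribution, and $V_t$ the network after $t$ steps. Define

$$
\mathrm{Err}:=\frac1T\sum_{t<T}\|V_t-V^\star\|_\mu^2 .
$$

This is the mean error of a random iterate, and it bounds the error of the averaged predictor.

**Theorem 1.1** (Informal version of Theorem 4.1 and Corollary 4.4)**.** *Run $T$ steps of TD(0) on all parameters of (1), with step size $1/(14\sqrt T)$, uniformly random initial directions, and width $m\ge6T^{D+2}$. The following hold with high probability.*

1. *(**Independent transitions.**) For any encoder, any $B\ge1$, and any $f$ with $\|f\|_{\mathcal F_1}\le B$,*
$$
\mathrm{Err}\lesssim\frac1{1-\gamma}\Big(\|f-V^\star\|_\mu^2+\frac{BD\ln T}{\sqrt T}\Big),
$$
*whenever the right side is small.*

2. *(**One trajectory.**) If $f=V^\star$, the chain mixes geometrically, and the encoder is Lipschitz in $\theta$, the same bound holds for all large $T$.*

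3. *(**Replay.**) If $V^\star\in\mathcal F_1$ and there is no encoder, early-stopped TD on $n$ stored transitions has $\mathrm{Err}=\widetilde O(n^{-(d+2)/(2d+1)})$.*

**Scope.** The results are on-policy, and the width grows with the horizon. It is polynomial in $T$ but exponential in $D$. A polynomial dependence on dimension should not be expected, because the case $\gamma=0$ includes learning two-layer ReLU networks, which is hard under cryptographic assumptions (Daniely & Vardi, 2021). The advantage over kernels comes from amplifying rare useful neurons. The encoder is shown to do no harm, but is not shown to help. Convergence of mean-field TD for unnormalized networks is not addressed.

## 2 Preliminaries

**Markov reward process.** From a state $x$, a Markov kernel produces a reward $r$ and a next state $x'$. Fix $\gamma\in[0,1)$, put $\kappa:=1-\gamma^2$, and scale rewards so that $|r|\le1-\gamma$. The value function then satisfies

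$$
V^\star(x)=\mathbb E[r+\gamma V^\star(x')\mid x],\qquad |V^\star|\le1 .
$$

The norm $\|\cdot\|_\mu$ is that of $L^2(\mu)$, for a stationary distribution $\mu$.

**Sampling.** There are three schemes, each independent of the initialization.

- **(I)** Step $t$ uses a fresh transition $(x_t,r_t,x_t')$ with $x_t\sim\mu$.
- **(M)** The transitions form one trajectory: $x_0$ is arbitrary and $x_{t+1}=x_t'$. Let $\ell\ge1$ be an integer such that, from every state, the law after $\ell$ steps is within total variation $1/T$ of $\mu$.
- **(R)** A buffer of $n$ independent transitions, distributed as in (I), is drawn once. Every step uses all of it.

Set $\ell=1$ in (I) and (R). For a failure probability $\zeta\in(0,1)$, put $L:=\ell\ln(10\ell/\zeta)$.

**TD(0).** Let $\widehat{\mathbb E}_t$ average over the transitions used at step $t$. The update is

$$
w_{t+1}=w_t+\eta\,\widehat{\mathbb E}_t\big[\delta\,\nabla_wV(x;w_t)\big],\qquad \delta:=r+\gamma V_t(x')-V_t(x),
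$$

with any convention $\sigma'(0)\in[0,1]$.

**Architecture.** Section 3 assumes only that

$$
V_t(x)=\sum_j a_{t,j}b_{t,j}F_{t,j}(x),\qquad |F_{t,j}|\le1, \tag{2}
$$

where the features are functions of parameters other than $(a,b)$. Initially $b_j=m^{-1/2}$ and $a_j=\beta_jm^{-1/2}$, with independent uniform signs $\beta_j$.

**Constants.** The letter $C$ denotes universal constants, and $c$ a sufficiently small universal constant. Their counterparts $C_d,c_d$ may depend on $d$.

## 3 Abstract, architecture-independent analysis

This section reduces the TD guarantee to three inequalities, then verifies two of them for general models of the form (2).

### 3.1 A deterministic guarantee

Put $u_{t,j}:=b_{t,j}^2$. TD preserves $a_j=\beta_jb_j$, so $V_t=\sum_ju_{t,j}\beta_jF_{t,j}$. A *comparator* is a vector $\bar u\in\mathbb R^m_{\ge0}$ determined by the initialization. It is evaluated on the current features:

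$$
\bar V_t:=\sum_j\bar u_j\beta_jF_{t,j},\qquad
\Phi_t:=\sum_j\Big(\bar u_j\ln\frac{\bar u_j}{u_{t,j}}-\bar u_j+u_{t,j}\Big)\ge0 .
$$

For a transition used at step $t$, define

$$
\begin{gathered}
e:=(V_t-V^\star)(x),\qquad e':=(V_t-V^\star)(x'),\qquad \epsilon:=(\bar V_t-V^\star)(x),\\
q:=e-\gamma e',\qquad \xi:=r+\gamma V^\star(x')-V^\star(x).
\end{gathered}
$$

Thus $\delta=\xi-q$. Given $x$, the noise $\xi$ is centered and lies in an interval of length two. It is therefore 1-sub-Gaussian, and $|\xi|\le2$.

Given a budget $M\ge1$, call a time $\tau\le T$ *safe* if $\|u_t\|_1\le20M$ for every $t<\tau$.

**Theorem 3.1.** *Suppose $\Phi_0+\|\bar u\|_1\le M$ and $\eta\le\min\{1/(14\sqrt T),\,1/(176M)\}$. Suppose every safe $\tau$ satisfies*

$$
\eta\sum_{t<\tau}\widehat{\mathbb E}_t[\epsilon^2]\le M, \tag{A}
$$

$$
\eta\sum_{t<\tau}\widehat{\mathbb E}_t\Big[2\xi(e-\epsilon)-\frac\kappa4(e^2+\epsilon^2)\Big]\le M, \tag{N}
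$$

$$
\eta\sum_{t<\tau}\widehat{\mathbb E}_t\Big[\gamma^2e'^2-\Big(1-\frac\kappa2\Big)e^2-\frac{q^2}8\Big]\le M. \tag{C}
$$

*Then $T$ is safe, and*

$$
\eta\sum_{t<T}\widehat{\mathbb E}_t\Big[\frac\kappa4e^2+\frac18q^2\Big]\le7M .
$$

The three conditions concern approximation, noise and contraction. Each is needed only while the iterates are bounded, and the theorem shows that they remain so.

### 3.2 Reparameterization and the one-step inequality

**Lemma 3.2.** *TD preserves $a_j=\beta_jb_j$, and*

$$
u_{t+1,j}=u_{t,j}(1+s_j)^2,\qquad s_j:=\eta\beta_j\widehat{\mathbb E}_t[\delta F_{t,j}(x)] .
$$

*If $\|\bar u\|_1\le M$, $\eta$ is as in Theorem 3.1, and $t+1$ is safe, then $|s_j|\le\eta\widehat{\mathbb E}_t|\delta|\le1/4$ and*

$$
\Phi_{t+1}-\Phi_t\le\eta\,\widehat{\mathbb E}_t\Big[\gamma^2e'^2-e^2-\frac{q^2}4+2\epsilon^2+2\xi(e-\epsilon)\Big]+\frac MT. \tag{3}
$$

That product parameterizations produce multiplicative updates is well known (Amid & Warmuth, 2020; Woodworth et al., 2020). Anonymous (n.d.) applies this to the gain and readout of a normalized network with moving features, obtaining margin bounds for gradient flow on the logistic loss. Multiplicative TD updates for fixed features go back to Precup & Sutton (1997).

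Here there is no convex loss to which a regret bound could be applied. Its role is played by the identity

$$
2qe=q^2+e^2-\gamma^2e'^2,
$$

a samplewise relative of the gradient splitting of Liu & Olshevsky (2021). The term $q^2$ absorbs the cross term with the comparator's error, as well as the unbounded part of the discretization error. The remainder has mean $\kappa\|V_t-V^\star\|_\mu^2$ under stationarity.

### 3.3 Noise and contraction

Besides (N) and (C), the analysis needs to transfer sampled errors to $\mu$:

$$
\text{if $T$ is safe, then}\quad \eta T\,\mathrm{Err}\le C\Big(M+\eta\sum_{t<T}\widehat{\mathbb E}_t[e^2+q^2]\Big). \tag{T}
$$

**Lemma 3.3.** *Consider (I) or (M), and suppose $\eta ML\le c\kappa$. Under (M), suppose also that $M\le\eta T$ and that, for some $\Lambda\ge1$ and all $t,j$,*

$$
\|F_{t+1,j}-F_{t,j}\|_\infty\le\Lambda\eta|\delta_t|\,\|u_t\|_1,\qquad \ell^2\Lambda^2\eta^3M^3T\le c\kappa. \tag{4}
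$$

*Then with probability at least $1-\zeta/2$, (T) holds and every safe time satisfies (N) and (C).*

Along a trajectory, $e_t'$ nearly equals $e_{t+1}$, so (C) follows by shifting the index, as in the worst-case TD analysis of Schapire & Warmuth (1996). In this lemma, mixing is used only for (T).

## 4 Weight-normalized ReLU networks

Return to (1), and draw the initial $v_j$ independently from a distribution $\pi$ on the unit sphere of $\mathbb R^D$. Write $\|f\|_{\mathcal F_1}\le B$ if

$$
f(x)=\int\beta\,\sigma(\langle\omega,x\rangle)\,\mathrm d\nu(\omega,\beta)
$$

for a nonnegative measure $\nu$ on $S^{d-1}\times\{\pm1\}$ of mass at most $B$.

Call this representation *$p$-covered* if, for $\nu$-almost every $\omega$, the ball of radius $T^{-1/2}$ around $(\omega,0)$ has $\pi$-probability at least $p$. A spherical cap of radius $\rho\le2$ has uniform measure at least $\frac12(\rho/2)^{D-1}$ (Ball, 1997, Lemma 2.3). Hence, for uniform $\pi$ and $T\ge4$, every representation is $T^{-D}$-covered.

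**Theorem 4.1.** *Let $f$ have a $p$-covered representation of mass at most $B$, where $B\ge1$. Suppose $\eta\le1/(14\sqrt T)$ and $m\ge6T^2/p$. Define*

$$
\mathcal E:=\|f-V^\star\|_\mu^2+\frac{B\ln(6B/p)}{\eta T},
$$

*and suppose $\mathcal E\le1/8$ and $\eta^2T\mathcal EL\le c\kappa$. Assume one of the following.*

1. *Sampling is (I), and the encoder is arbitrary.*

2. *Sampling is (M). The encoder is $\Lambda_h$-Lipschitz in $\theta$, the Jacobians used to update it have norm at most $\Lambda_h$, and $\ell^2(1+\Lambda_h^2)^2\eta^6T^4\mathcal E^3\le c\kappa$.*

3. *Sampling is (R), $d\ge2$, there is no encoder, and $(\eta T)^2\mathcal E\psi_n\le c_d\kappa$, where*
$$
\psi_n:=n^{-(d+2)/(2d+1)}\ln(10n/\zeta).
$$

*Then with probability at least $1-\zeta$,*

$$
\mathrm{Err}\le\frac{C\,\mathcal E}{1-\gamma^2}.
$$

Up to a constant, the factor on the approximation error is the classical one for linear TD. Taking $\eta=1/(14\sqrt T)$ and $p=T^{-D}$ gives parts 1 and 2 of Theorem 1.1. For part 2, note that $\ell=O(\ln T)$, so the left side of each side condition is $\widetilde O(T^{-1/2})$.

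The proof needs two more lemmas. The first rests on the fact that neuron $j$ turns at speed proportional to $u_j$. Total rotation is therefore bounded independently of the width, and a comparator spread over many neurons barely changes. This device is taken from Anonymous (n.d.). Choosing neurons that nearly ignore $h$ also protects the comparator from the encoder.

**Lemma 4.2.** *Let $f,B,p,m$ be as in Theorem 4.1. With probability at least $1-\sqrt Te^{-3T^2/8}$, there is a comparator with*

$$
\Phi_0+\|\bar u\|_1\le1+\sqrt2B\ln(6B/p)
$$

*and the following property. If $1\le M\le\eta T$ and $\eta$ is as in Theorem 3.1, then $\|\bar V_t-f\|_\infty\le4B/\sqrt T$ at every safe time $t$.*

The second lemma replaces martingale bounds by uniform ones, in the manner of the analysis of early-stopped mirror descent by Vaškevičius et al. (2020).

**Lemma 4.3.** *Consider (R) with $d\ge2$ and no encoder. Suppose $\|\bar u\|_1\le M$ and $\eta TM\psi_n\le c_d\kappa$. With probability at least $1-7\zeta/10$, (T) holds and every safe time satisfies (N) and (C).*

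**Corollary 4.4.** *Let $\pi$ be uniform and $m\ge6T^{D+2}$.*

1. *(**Consistency.**) Suppose the states have a constant nonzero coordinate, and take $\eta=T^{-3/4}$. Under (I), $\mathrm{Err}\to0$ in probability as $T\to\infty$, for every value function and every encoder. The same holds under (M) if $\ell=O(\ln T)$ and $\Lambda_h<\infty$.*

2. *(**Minimax exponent.**) Consider (R) with $d\ge2$, no encoder, and $\|V^\star\|_{\mathcal F_1}\le B$, where $B\ge1$. Put $\rho=(d+2)/(2d+1)$, $T=\lceil n^{2\rho}/\ln^6n\rceil$ and $\eta=1/(14\sqrt T)$. For $n\ge n_0(B,d,\gamma)$, with probability at least $1-1/n$,*
$$
\mathrm{Err}\le\frac{CBd\,\ln^4n}{(1-\gamma)\,n^{\rho}} .
$$

When $\gamma=0$, part 2 concerns plain gradient descent on the square loss. Its proof uses only that $\xi$ is 1-sub-Gaussian with empirical second moment at most 4, so it also covers standard Gaussian noise, outside an exponentially unlikely event. For such regression with $d-1$ free coordinates, Parhi & Nowak (2023) show that $\rho$ is the minimax exponent, and that linear estimators cannot beat $n^{-3/(d+2)}$. Their upper bound concerns a global minimizer of a regularized nonconvex objective.

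The next example separates TD from kernels at every discount.

**Example 4.5** (Random walk with a parity reward)**.** Let $x=(y,1)/\sqrt d$ with $y\in\{\pm1\}^{d-1}$, and let each transition resample one uniformly chosen bit. The reward is $(1-\gamma)\chi_S(y)$, where $\chi_S(y)=\prod_{i\in S}y_i$ for an unknown set $S$ of size $k$. Fix $k,\gamma,\zeta$ and a target error, and assume $d-1\ge k/(1-\gamma)$.

Under (I), with no encoder and uniform $\pi$, TD reaches the target error from $O(d^3\ln^2d)$ transitions. If instead each $v_j$ starts as a uniform unit vector on $k+1$ random coordinates, then $O(d\ln^2d)$ transitions and width $d^{O(k)}$ suffice.

Call an estimator a *kernel method* if its output lies in $V_0+\mathrm{span}\{K(x_t,\cdot),K(x_t',\cdot):t<T\}$, with $K$ and $V_0$ chosen without seeing rewards. This includes kernel TD, kernel least-squares TD, and TD on a linearized network. For every kernel method there is an $S$ on which the expected squared error is at least

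$$
\frac14\Big(1-(2T+1)\Big/\binom{d-1}k\Big).
$$

## A Deferred proofs from Section 3

*Proof of Lemma 3.2.* If $a_j=\beta_jb_j$, the TD update multiplies both $a_j$ and $b_j$ by $1+s_j$. This proves the first claim by induction.

If $t+1$ is safe, then $|e|,|e'|\le21M$. Hence $\widehat{\mathbb E}_t|\delta|\le2+42M\le44M$, and $|s_j|\le1/4$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/4$,

$$
\begin{aligned}
\Phi_{t+1}-\Phi_t&=\sum_j\big[u_{t,j}(2s_j+s_j^2)-2\bar u_j\ln(1+s_j)\big]\\
&\le2\sum_j(u_{t,j}-\bar u_j)s_j+\sum_j(u_{t,j}+2\bar u_j)s_j^2\\
&\le2\eta\,\widehat{\mathbb E}_t[\delta(e-\epsilon)]+22M\eta^2\,\widehat{\mathbb E}_t[\delta^2].
\end{aligned}
$$

For the first term, $\delta=\xi-q$ gives

$$
2\delta(e-\epsilon)=2\xi(e-\epsilon)-q^2-e^2+\gamma^2e'^2+2q\epsilon,
$$

and $2q\epsilon\le q^2/2+2\epsilon^2$. For the second, $\widehat{\mathbb E}_t\delta^2\le8+2\widehat{\mathbb E}_tq^2$, so the step size conditions bound it by $M/T+\frac\eta4\widehat{\mathbb E}_tq^2$. Adding these gives (3). ∎

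*Proof of Theorem 3.1.* The inequality $\ln(2\bar u_j/u_j)\ge1-u_j/(2\bar u_j)$ implies $\Phi_t\ge\|u_t\|_1/2-\|\bar u\|_1\ln2$. Thus

$$
\|u_t\|_1\le2\Phi_t+2\|\bar u\|_1. \tag{5}
$$

Let $\tau$ be safe. The bracket in (3) equals the sum of the brackets in (N) and (C), plus

$$
(2+\kappa/4)\epsilon^2-\kappa e^2/4-q^2/8.
$$

Summing (3) and applying (A), (N) and (C) therefore gives

$$
\Phi_\tau+\eta\sum_{t<\tau}\widehat{\mathbb E}_t\Big[\frac\kappa4e^2+\frac18q^2\Big]\le\Phi_0+6M .
$$

By (5), $\|u_\tau\|_1\le14M$, so $\tau+1$ is safe if $\tau<T$. Time $0$ is safe, so by induction $T$ is safe. The last display at $\tau=T$ finishes the proof. ∎

The remaining proofs use three standard concentration bounds.

**Lemma A.1.** *Let $\alpha\in(0,1]$ and $\lambda\ge1$.*

1. *Let $X_t\in[0,U]$ be adapted, with conditional means $\bar X_t$ given the past. With probability at least $1-2e^{-\lambda}$, for all $\tau$,*
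$$
\Big|\sum_{t<\tau}(X_t-\bar X_t)\Big|\le\alpha\sum_{t<\tau}\bar X_t+\frac{U\lambda}\alpha .
$$

2. *Let $\xi_t$ be conditionally centered and 1-sub-Gaussian, and let $g_t$ be predictable. With probability at least $1-e^{-\lambda}$, for all $\tau$,*
$$
\sum_{t<\tau}2\xi_tg_t\le\alpha\sum_{t<\tau}g_t^2+\frac{2\lambda}\alpha .
$$

3. *Under (M), let $\phi_t$ be a $[0,U]$-valued function determined by the history up to $x_t$. With probability at least $1-\zeta/5$, each of the sums*
$$
\sum_{t<T-\ell}\phi_t(x_{t+\ell})\qquad\text{and}\qquad\sum_{t<T-\ell}\int\phi_t\,\mathrm d\mu
$$
*is at most twice the other plus $CUL$.*

*Proof.* Since $e^s\le1+s+s^2$ on $[-1,1]$, the conditional mean of $\exp(\pm\alpha X_t/U)$ is at most $\exp((\pm\alpha+\alpha^2)\bar X_t/U)$. Ville's maximal inequality for nonnegative supermartingales gives part 1. Applied to $\exp\sum_t(\alpha\xi_tg_t-\alpha^2g_t^2/2)$, it gives part 2.

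For part 3, apply part 1 to each residue class modulo $\ell$, with $\alpha=1/2$ and $\lambda=L/\ell$. Given the history up to $x_t$, the mean of $\phi_t(x_{t+\ell})$ is within $U/T$ of $\int\phi_t\,\mathrm d\mu$. Now sum over the classes. ∎

*Proof of Lemma 3.3.* Put $U:=484M^2$, so that $\eta UL/\kappa\le484cM$.

**Noise.** In both schemes, $g_t=e_t-\epsilon_t$ is determined before $(r_t,x_t')$ is drawn. Apply Lemma A.1(2) with $\alpha=\kappa/8$ and $\lambda=L$. Since $g_t^2\le2e_t^2+2\epsilon_t^2$ and $16\eta L/\kappa\le M$, this gives (N), with failure probability at most $\zeta/10$.

**Scheme (I).** Let $X_t$ and $X_t'$ be $e_t^2$ and $e_t'^2$, each multiplied by $\mathbf 1[\|u_t\|_1\le20M]$. Both lie in $[0,U]$. By stationarity they have the same conditional mean $\bar X_t$, which equals $\|V_t-V^\star\|_\mu^2$ when the indicator is one.

Apply Lemma A.1(1) to both, with $\alpha=\kappa/4$ and $\lambda=L$. With failure probability at most $4\zeta/10$, all partial sums satisfy

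$$
\sum X_t'\le(1+\kappa/4)\sum\bar X_t+\frac{4UL}\kappa,\qquad
(1-\kappa/4)\sum\bar X_t\le\sum X_t+\frac{4UL}\kappa .
$$

The second inequality gives (T). Since $(1-\kappa)(1+\kappa/4)\le(1-\kappa/2)(1-\kappa/4)$, the two together give

$$
\gamma^2\sum X_t'\le(1-\kappa/2)\sum X_t+\frac{8UL}\kappa,
$$

which implies (C).

**Scheme (M).** Let $\tau$ be safe, and put $\Delta_t:=\|V_{t+1}-V_t\|_\infty$. For $t<\tau$, the multiplicative update and (4) give

$$
\Delta_t\le\|u_{t+1}-u_t\|_1+\Lambda\eta|\delta_t|\,\|u_t\|_1^2\le450\Lambda\eta M^2|\delta_t| .
$$

Use $\delta_t^2\le8+2q_t^2$, the second part of (4), and $M\le\eta T$. This yields

$$
\frac{\eta\ell^2}\kappa\sum_{t<\tau}\Delta_t^2\le Cc\Big(M+\eta\sum_{t<\tau}q_t^2\Big). \tag{6}
$$

Because $x_t'=x_{t+1}$, one has $|e_t'-e_{t+1}|\le\Delta_t$. Young's inequality then gives

$$
\gamma^2e_t'^2\le(1-\kappa/2)e_{t+1}^2+\frac2\kappa\Delta_t^2 .
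$$

Sum this over $t\le\tau-2$, and bound the last term by $e_{\tau-1}'^2\le U$. By (6), condition (C) follows for small $c$.

For (T), apply Lemma A.1(3) to $\phi_t=(V_t-V^\star)^2\,\mathbf 1[\|u_t\|_1\le20M]$. Since

$$
|(V_t-V^\star)(x_{t+\ell})|\le|e_{t+\ell}|+\sum_{s=t}^{t+\ell-1}\Delta_s,
$$

Cauchy–Schwarz gives, when $T$ is safe,

$$
T\,\mathrm{Err}\le4\sum_{t<T}e_t^2+4\ell^2\sum_{t<T}\Delta_t^2+CUL .
$$

Here the last $\ell$ iterates contribute at most $\ell U\le UL$. Multiplying by $\eta$ and using (6) proves (T). ∎

## B Deferred proofs from Section 4

*Proof of Lemma 4.2.* Let $J(\omega,\beta)$ be the set of neurons with $\beta_j=\beta$ and $\|v_{0,j}-(\omega,0)\|\le T^{-1/2}$. Its size is binomial with mean at least $mp/2$. Call $(\omega,\beta)$ *good* if $|J(\omega,\beta)|\ge mp/4$.

By Chernoff's bound, a pair fails to be good with probability at most $e^{-mp/16}\le e^{-3T^2/8}$. By Fubini's theorem and Markov's inequality, with the stated probability the pairs that are not good have $\nu$-mass at most $B/\sqrt T$. Define

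$$
\bar u_j:=\sqrt2\int_{\text{good}}\frac{\mathbf 1[j\in J(\omega,\beta)]}{|J(\omega,\beta)|}\,\mathrm d\nu(\omega,\beta).
$$

Then $\|\bar u\|_1\le\sqrt2B$ and $\|\bar u\|_\infty\le6B/(mp)\le B/T^2$. Since $u_{0,j}=1/m$,

$$
\Phi_0+\|\bar u\|_1=1+\sum_j\bar u_j\ln(m\bar u_j)\le1+\sqrt2B\ln(6B/p).
$$

Next write $\tilde v=v/\|v\|$. The gradient in $v_j$ is

$$
\nabla_{v_j}V=\frac{\beta_ju_j}{\|v_j\|}\,\sigma'(\langle\tilde v_j,z\rangle)\,(I-\tilde v_j\tilde v_j^{\mathsf T})z .
$$

It is orthogonal to $v_j$, so $\|v_{t,j}\|\ge1$ at all times. Normalization is 1-Lipschitz outside the open unit ball, so

$$
\|\tilde v_{t+1,j}-\tilde v_{t,j}\|\le\eta\,u_{t,j}\,\widehat{\mathbb E}_t|\delta| . \tag{7}
$$

At a safe time $t$, Lemma 3.2 and $M\le\eta T\le\sqrt T/14$ give

$$
\sum_j\|\tilde v_{t,j}-v_{0,j}\|\le5TM\le T^{3/2}.
$$

Finally, for every $\theta$ one has $\sqrt2\,\sigma(\langle(\omega,0),z(x;\theta)\rangle)=\sigma(\langle\omega,x\rangle)$ and $\|z\|\le1$. The discarded pairs, the initial offsets and the rotation therefore contribute, in that order,

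$$
\|\bar V_t-f\|_\infty\le\frac B{\sqrt T}+\frac{\sqrt2B}{\sqrt T}+\|\bar u\|_\infty T^{3/2}\le\frac{4B}{\sqrt T}. \qquad\blacksquare
$$

The proof of Lemma 4.3 uses the following theorem on zonoids (Matoušek, 1996; in all dimensions, Siegel, 2025). Let $d\ge2$ and $\alpha_d:=2(d-1)/(d+2)<2$. For every probability measure $Q$ on $S^{d-1}$ and every $N\ge1$, there is a probability measure $Q'$ on $S^{d-1}$ with at most $N$ atoms such that

$$
\sup_{\|x\|\le1}\Big|\int|\langle\omega,x\rangle|\,\mathrm d(Q-Q')(\omega)\Big|\le C_dN^{-1/\alpha_d}.
$$

Write $\sigma(y)=(y+|y|)/2$, apply this theorem to each sign, and round the atoms, the weights and the linear part. It follows that the unit ball of $\mathcal F_1$ has sup-norm covering numbers

$$
\ln\mathcal N(s)\le C_d\,s^{-\alpha_d}\ln(2/s),\qquad 0<s\le1. \tag{8}
$$

*Proof of Lemma 4.3.* Let $\mathcal G$ be the ball of radius $21M$ in $\mathcal F_1$. Before a safe time it contains both $V_t$ and $V_t-\bar V_t$. Take a sup-norm net of $\mathcal G$ at scale $\varrho:=Mn^{-1/(2+\alpha_d)}$, and let $g^\circ$ denote a net point nearest to $g$.

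By (8), the net has log-cardinality at most $H:=C_dn^{\alpha_d/(2+\alpha_d)}\ln(2n)$. Since $2/(2+\alpha_d)=(d+2)/(2d+1)$,

$$
\varrho^2+\frac{M^2(H+L)}n\le C_dM^2\psi_n .
$$

**Contraction and transfer.** Consider three $L^2$ seminorms: those of the empirical law of the $x_i$, the empirical law of the $x_i'$, and $\mu$. Both samples are i.i.d. from $\mu$. Apply Lemma A.1(1) to $(g^\circ-V^\star)^2$ on each sample, with $U=484M^2$, $\alpha=\kappa/10$ and $\lambda=H+L$. A union bound over the net costs $4\zeta/10$.

In each of the three seminorms,

$$
\big|\|g-V^\star\|^2-\|g^\circ-V^\star\|^2\big|\le\alpha\|g^\circ-V^\star\|^2+\frac{2\varrho^2}\alpha .
$$

Moreover $((1+\alpha)/(1-\alpha))^2\le1+\kappa/2$. So, for all $g\in\mathcal G$, each of the three squared seminorms of $g-V^\star$ is at most $1+\kappa/2$ times any other, plus $C_dM^2\psi_n/\kappa$. After multiplication by $\eta T$, the additive term is at most $M$ for small $c_d$. This gives (T). It also gives (C), because $\gamma^2(1+\kappa/2)\le1-\kappa/2$.

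**Noise.** Condition on the $x_i$, and write $\widehat{\mathbb E}$ for the buffer average. By Lemma A.1(2) and a union bound, with failure probability $\zeta/10$ every net point satisfies

$$
\widehat{\mathbb E}[2\xi g^\circ]\le\frac\kappa{16}\widehat{\mathbb E}[(g^\circ)^2]+\frac{32(H+L)}{\kappa n}.
$$

The process $g\mapsto\widehat{\mathbb E}[\xi g]$ has sub-Gaussian increments in the metric $\|\cdot\|_\infty/\sqrt n$. The differences $g-g^\circ$ lie in $2\mathcal G$ and have sup norm at most $\varrho$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) gives, with failure probability $2\zeta/10$,

$$
\sup_{g\in\mathcal G}\widehat{\mathbb E}[\xi(g-g^\circ)]
\le\frac C{\sqrt n}\Big(\int_0^\varrho\sqrt{\ln\mathcal N\big(s/(84M)\big)}\,\mathrm ds+\varrho\sqrt L\Big)
\le C_d\,\varrho\sqrt{\frac{H+L}n}.
$$

The last step uses (8) and $\alpha_d<2$. Since $(g^\circ)^2\le2g^2+2\varrho^2$, every $g\in\mathcal G$ satisfies

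$$
\widehat{\mathbb E}[2\xi g]\le\frac\kappa8\widehat{\mathbb E}[g^2]+\frac{C_dM^2\psi_n}\kappa .
$$

Taking $g=V_t-\bar V_t$ and summing over $t$ gives (N). ∎

*Proof of Theorem 4.1.* Set $M:=8\eta T\mathcal E$. The hypotheses give

$$
8B\ln(6B/p)\le M\le\eta T,\qquad \eta ML\le8c\kappa .
$$

For small $c$, it follows that $\eta\le1/(176M)$ and $T\ge\max\{4,L\}$. Hence Lemma 4.2 fails with probability at most $e^{-T}\le\zeta/10$, and its comparator satisfies $\Phi_0+\|\bar u\|_1\le M$.

**Conditions (N), (C) and (T).** In case 1, apply Lemma 3.3. In case 3, apply Lemma 4.3, noting that $\eta TM=8(\eta T)^2\mathcal E$.

In case 2, $\|\theta_{t+1}-\theta_t\|\le\Lambda_h\eta|\delta_t|\|u_t\|_1$. Together with (7), this gives the first part of (4) with $\Lambda=1+\Lambda_h^2$. The second part follows from $\eta^3M^3T=512\,\eta^6T^4\mathcal E^3$, so Lemma 3.3 applies.

**Condition (A).** Note that $(f-V^\star)^2\le(B+1)^2\le M^2$. Apply Lemma A.1(1) in cases 1 and 3, and Lemma A.1(3) in case 2, where the first $\ell$ states contribute at most $\ell M^2$. With failure probability at most $\zeta/5$,

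$$
\eta\sum_{t<T}\widehat{\mathbb E}_t\big[(f-V^\star)^2(x)\big]\le2\eta T\|f-V^\star\|_\mu^2+C\eta M^2L\cdot
\begin{cases}1&\text{in cases 1 and 2,}\\ T/n&\text{in case 3.}\end{cases}
$$

The first term is at most $M/4$. The second is at most $M/8$ for small $c$ and $c_d$, using $L/n\le\psi_n$ in case 3.

Before a safe time, Lemma 4.2 gives $\epsilon^2\le2(f-V^\star)^2(x)+32B^2/T$. Since $32\eta B^2\le M/4$, condition (A) follows.

The total failure probability is at most $\zeta$. Theorem 3.1 and (T) now give $\eta T\,\mathrm{Err}\le CM/\kappa$, which is the claim. ∎

*Proof of Corollary 4.4.* For part 1, the constant coordinate supplies biases, so finite ReLU networks are dense in $L^2(\mu)$. Fix $\zeta$ and such a network $f$ with $\|f-V^\star\|_\mu^2<1/8$. With $p=T^{-D}$, one has $\mathcal E\to\|f-V^\star\|_\mu^2$ and $\eta^2T=\eta^6T^4=T^{-1/2}$. Theorem 4.1 therefore applies for all large $T$. Both $\zeta$ and $\|f-V^\star\|_\mu$ can be taken arbitrarily small.

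For part 2, take $f=V^\star$ and $\zeta=1/n$. For large $n$,

$$
\mathcal E\le CBd\,n^{-\rho}\ln^4n,\qquad (\eta T)^2\mathcal E\psi_n\le\frac{CBd}{\ln n}.
$$

All hypotheses of Theorem 4.1 therefore hold eventually. ∎

*Proof of the claims in Example 4.5.* The transition operator multiplies $\chi_S$ by $1-k/(d-1)$. Hence $V^\star=A\chi_S$, where

$$
A=\frac{1-\gamma}{1-\gamma+\gamma k/(d-1)}\in[1/2,1].
$$

Put $Y=\sum_{i\in S}y_i$. Piecewise linear interpolation gives $\chi_S=\sum_bc_b\,\sigma(Y-b)$, with $b\in\{-k-2,-k,\dots,k-2\}$ and $|c_b|\le2$. Each $Y-b$ is a linear function of $x$ whose weight vector is $(k+1)$-sparse and has norm at most $(k+3)\sqrt d$. Thus one may take $B=2(k+1)(k+3)\sqrt d$.

Apply Theorem 4.1 with $\eta=1/(14\sqrt T)$. For uniform initialization, $p=T^{-d}$ and $\mathcal E=O(d^{3/2}\ln T/\sqrt T)$. For sparse initialization, $p=(dT)^{-(k+1)}$ and $\mathcal E=O(\sqrt d\ln(dT)/\sqrt T)$. These give the two upper bounds.

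The lower bound is the standard dimension argument (see Hsu, 2021). The output of a kernel method lies in a random subspace of dimension at most $2T+1$, whose law does not depend on $S$. The $\chi_S$ are orthonormal in $L^2(\mu)$. By Bessel's inequality, the squared norms of their projections onto this subspace sum to at most $2T+1$. Averaging over $S$ and using $A^2\ge1/4$ completes the proof. ∎
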